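\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[2]{\lfloor #1\rfloor_{#2}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\allowdisplaybreaks

\title{Online Convex Optimization with Long Term Constraints and Predictions: Polylogarithmic Violation from One Lagrangian Gradient per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online convex optimization with $m$ long term constraints and predicted costs. The constraints are accessed as in a primal-dual gradient method: a query returns their values and the gradient of one weighted combination of them. Without Slater's condition, the best known cumulative violation under this access is $\Ot(\sqrt T)$, even for fixed linear constraints. For fixed smooth constraints, we give a deterministic algorithm that makes one query per round and violates each constraint by only $\Oh(\log T\log(mT))$ in total, in any dimension. Its regret is $\Oh(\sqrt{E_T}+1/T)$, where $E_T$ is the cumulative squared prediction error. For time varying constraints with $\nu$-H\"older gradients and drift $S$, two queries per round give the same regret and violation $\Ot(T^{(1-\nu)/2}+\sqrt S)$. We prove that this rate is optimal for deterministic algorithms up to logarithms, even when the predictions are exact. On polytopes with a known interior point, a randomized algorithm with logarithmically many queries per round removes the violation altogether.
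\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner commits to a decision in each of $T$ rounds and then learns a convex cost. In control and resource allocation, the decision is often subject to a very large number of constraints, such as one for each link of a network or each state along a simulated trajectory. These constraints may be available only through a program that evaluates them. One forward pass of the program gives all their values, and one reverse pass gives the gradient of any one weighted sum. The full Jacobian can cost a pass per constraint, and a projection onto the feasible set costs more still.

OCO with long term constraints \cite{mahdavi} avoids the projection. The learner takes one gradient step on a Lagrangian in each round and accepts some violation of the constraints. If slack in one round cannot offset violation in another, the known methods of this kind accumulate violation of order $\sqrt T$ or more, unless the constraints are strictly feasible. Smaller violation has been obtained by solving, in each round, an optimization problem that contains the constraint functions themselves.

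Muthirayan, Yuan and Khargonekar \cite{myk} added cost predictions to the second approach. With prediction errors of size $T^{-a/2}$, their regret falls from $\sqrt T$ to $T^{(1-a)/2}$, but their violation rises from $T^{1/4}$ to $T^{(1+a)/4}$. They asked whether the two quantities can be reduced together. If the learner may optimize over the constraints freely, it can simply project. We therefore study the question with the limited access for which long term constraints were introduced, and determine the answer up to logarithmic factors.

\subsection{Contribution}

{\it Our main result is that one Lagrangian gradient per round suffices to keep the cumulative violation of every smooth constraint polylogarithmic, with the regret of optimistic projected gradient descent} (Theorem \ref{thm:main}). The bounds do not depend on the dimension, depend only logarithmically on the number of constraints, and need no Slater condition. To our knowledge, no violation bound of order $o(\sqrt T)$ was known in this setting, with or without predictions.

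The theorem also covers time varying constraints and every degree of H\"older smoothness. Theorem \ref{thm:lower} gives matching lower bounds for deterministic algorithms, which hold even with exact predictions. Thus the full benefit of predictions for the regret is available at no cost in violation, while the optimal violation is governed by the constraints alone. Finally, Theorem \ref{thm:poly} shows that on a polytope the learner can be feasible in every round, with the condition number of the polytope entering the regret only additively.

These results concern the number of queries to the constraints. Between queries, our algorithms solve convex problems built from stored matrices, and we claim no saving in that arithmetic.

\subsection{Related Works}

With first order access, \cite{mahdavi} obtained $\Oh(\sqrt T)$ regret and $\Oh(T^{3/4})$ signed violation, and \cite{yuan} obtained the same rates without cancellation between rounds. Sinha and Vaze \cite{sinha} reduced the violation to $\Oh(\sqrt T\log T)$ by using an exponential potential. Lekeufack and Jordan \cite{lekeufack} combined that potential with optimistic learning \cite{rakhlin}. They remark that their method does not give $\Ot(1)$ violation even for fixed, known constraints. For smooth constraints, \cite{kolev} uses the gradients of all violated constraints and obtains violation $\Oh(1/\sqrt t)$ in round $t$.

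Better bounds have needed stronger access or stronger assumptions. The algorithms in \cite{yi,myk,guo} minimize over the constraint functions in each round, and \cite{guo} attains $\Oh(1)$ violation for fixed constraints in this way. Recent improvements in low dimension \cite{bala} also use the whole constraint function. Under Slater's condition, \cite{qiu} obtains constant signed violation, with constants polynomial in $m$. Given an interior point, the methods in \cite{hutchinson,mhammedi22,garber} are always feasible, but a condition number multiplies their $\sqrt T$ regret. In \cite{mhammedi25} this factor is traded for a dependence on the dimension.

We use several known ideas. Rank one updates of a Jacobian are due to Broyden \cite{broyden}, and updates that also use reverse passes to Griewank and Walther \cite{griewank}. Such updates were analyzed as online learning in \cite{jiang}. The closest work in technique is that of Karmarkar, O'Carroll and Sidford \cite{kos25,kos26} on offline bilinear games. They charge the errors of a learned matrix to a weighted Frobenius norm, and in \cite{kos26} they regularize around several past iterates to control how their subproblems change. Dyadic decompositions of a moving target also appear in dynamic regret \cite{zhang}. Our problem adds three difficulties: the costs are adversarial, the Jacobian changes with the decision, and the violation is charged at every iterate rather than at an average. The proof of Theorem \ref{thm:poly} draws on the iterative Hessian sketch \cite{pilanci} and on relative smoothness \cite{lu}. The lower bounds use resisting oracles \cite{nemirovski}.

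\subsection{Notations}

The Euclidean norm is $\norm{\cdot}$, and $[\cdot]_+$ is the entrywise positive part. A superscript $j$ selects an entry of a vector or a row of a matrix. For weights $w\in\mathbb R^m_+$ and matrices with $m$ rows, we write $\ip{U}{V}_w=\sum_jw^j\ip{U^j}{V^j}$ and $\norm{U}_w^2=\ip{U}{U}_w$. The notation $\Ot$ hides logarithmic factors. We put
\[
n=\lfloor\log_2T\rfloor+2,\qquad \fl{t}{k}=2^k\lfloor t/2^k\rfloor,\qquad I_t=\{k\ge0: 2^k\text{ divides }t\}.
\]
For $1\le t\le T$ we have $I_t\subseteq\{0,\dots,n-2\}$. If $k\in I_t$, then $\fl{t}{k}=t$ and $\fl{t-1}{k}=t-2^k$. Otherwise $\fl{t}{k}=\fl{t-1}{k}$.

\section{Problem Formulation}

In round $t$, the learner receives a prediction $h_t$, plays $x_t\in\X\subset\mathbb R^p$, and observes a subgradient $c_t$ of the cost $f_t$ at $x_t$. The constraints of round $t$ are $g_t(x)\le0$, where $g_t=(g_t^1,\dots,g_t^m)$. Let $\K=\{x\in\X:g_t(x)\le0\text{ for all }t\}$. The regret, the cumulative violation of constraint $j$, and the prediction error are
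\[
R_T=\sum_{t=1}^Tf_t(x_t)-\inf_{u\in\K}\sum_{t=1}^Tf_t(u),\qquad
C_T^j=\sum_{t=1}^T[g_t^j(x_t)]_+,\qquad
E_t=\sum_{\tau=1}^t\norm{c_\tau-h_\tau}^2 .
\]
The violation measure of \cite{myk} is $C_T=\sum_jC_T^j$.

The learner can project onto $\X$, but sees the constraints only through an oracle. A {\it query} $(t,x,y)$, with $x\in\X$ and $y\in\mathbb R^m_+$, returns
\[
g_t(x)\qquad\text{and}\qquad \partial g_t(x)^\top y=\sum_jy^j\nabla g_t^j(x).
\]
Here $\nabla g_t^j$ is a fixed selection of subgradients, and $\partial g_t(x)$ is the matrix with these rows. The answer is the gradient in $(y,x)$ of the Lagrangian term $\ip{y}{g_t(x)}$.

\begin{assumption}\label{as}
(i) $\X$ is compact and convex with diameter at most $D$, and $\K$ is nonempty. (ii) Each $f_t$ is convex, and $\norm{c_t},\norm{h_t}\le F$. (iii) Each $g_t^j$ is convex, and for some $\nu\in[0,1]$ and all $x,x'\in\X$,
\[
\norm{\nabla g_t^j(x)}\le G,\qquad \norm{\nabla g_t^j(x)-\nabla g_t^j(x')}\le L\norm{x-x'}^\nu .
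\]
(iv) The {\it drift} is at most $S$: for every $j$ and all $1\le t_0<\dots<t_K\le T$,
\[
\sum_{i=1}^K\sup_{x\in\X}\norm{\nabla g^j_{t_i}(x)-\nabla g^j_{t_{i-1}}(x)}^2\le S .
\]
\end{assumption}

Every sequence of convex constraints with subgradients bounded by $G$ satisfies (iii) and (iv) with $\nu=0$, $L=2G$ and $S=4G^2T$. Smooth constraints have $\nu=1$. Fixed constraints have $S=0$, and so do constraints $g(x)-b_t$ with arbitrary budgets $b_t$. The learner knows $T$ and the constants of the assumption, but not $E_T$.

\section{Review: OCO Algorithm}

We recall the Euclidean version of the algorithm in \cite{myk}, which builds on \cite{yi}. It keeps the queues $Q_t=Q_{t-1}+\gamma[g_t(x_t)]_+$ and $\hat Q_t=Q_t+\gamma[g_{t+1}(z_{t+1})]_+$, and sets
\begin{align*}
z_{t+1}&=\arg\min_{z\in\X}\ \eta\ip{c_t}{z}+\eta\gamma\ip{\hat Q_{t-1}}{[g_t(z)]_+}+\tfrac12\norm{z-z_t}^2,\\
x_{t+1}&=\arg\min_{x\in\X}\ \eta\ip{h_{t+1}}{x}+\eta\gamma\ip{\hat Q_t}{[g_{t+1}(x)]_+}+\tfrac12\norm{x-z_{t+1}}^2 .
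\end{align*}

\begin{theorem}[Theorem 2 of \cite{myk}]
Let the costs be linear and the constraints convex and known, all bounded and with subgradients bounded by $G$. Take $\eta=T^{-c}$ with $c\in(0,1)$, and $\gamma=1/(G\sqrt\eta)$. If $\norm{c_t-h_t}=\Oh(T^{-a/2})$, then $R_T=\Oh(T^{\max\{1-a-c,c\}})$ and $C_T=\Oh(T^{(1-c)/2})$.
\end{theorem}

We quote this result only for comparison. Each update needs the whole function $g_t$. The violation bound also passes through the estimate $-R_T=\Oh(T)$, which \cite{myk} identifies as the bottleneck. Exponential weights, as in \cite{sinha}, place that estimate inside a logarithm. The remaining task is to carry out a comparable update without knowing $g_t$, or even its Jacobian.

\section{OCO Algorithm with Prediction and a Learned Jacobian}

Define
\[
H=G+LD^\nu T^{(1-\nu)/2}+\sqrt S .
\]
We divide decisions by $D$, costs by $FD$ and constraints by $HD$, so that $D=F=H=1$. Algorithm \ref{alg} and its analysis are written in these units, and the theorems are stated in the original ones. We write $J_t=\partial g_t(x_t)$. The learner never observes this matrix.

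The algorithm replaces $g_t$ by an affine model whose slope $M_t$ estimates $J_t$. The estimate does not have to be accurate as a matrix. It matters only along the step $x_t-x_{t-1}$ and along the multiplier $y_t$, and the oracle reveals the error of the model in both directions. A large error in either one leads to a large improvement of the model.

The difficulty is that $J_t$ moves with $x_t$, and the decisions may travel a total distance of order $\sqrt T$. We therefore write $M_t$ as a sum of $n$ matrices, the $k$th of which is erased every $2^k$ rounds. The cost of tracking $J_t$ is then a sum of {\it squared} displacements over dyadic intervals. To pay for these, we use the regularizer
\begin{equation}\label{eq:reg}
\Rg_t(x)=7\norm{x-x_0}^2+2-\norm{x-x_t}^2-\frac1n\sum_{k=0}^{n-1}\norm{x-x_{\fl{t}{k}}}^2 .
\end{equation}
Its negative terms act as momentum at each time scale. They reduce the regret whenever the decisions move over a dyadic interval.

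\begin{algorithm}[t]
\caption{Online Optimization with Prediction and a Learned Jacobian}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $x_0\in\X$, $\theta_0=0$, $w_1^j=1/(100nmT)$ for all $j$, and $M^{(0)}=\dots=M^{(n-1)}=0\in\mathbb R^{m\times p}$
\FOR{$t=1,\dots,T$}
\STATE Receive $h_t$. Set $W_t=\sum_jw_t^j$ and $\lambda_t=8nW_t+\sqrt{E_{t-1}}$
\STATE Reset $M^{(k)}\leftarrow0$ for $k\in I_t$. Set $M_t=\sum_kM^{(k)}$ and $\hat g_t(x)=g_t(x_{t-1})+M_t(x-x_{t-1})$
\STATE Find $y_t$ with $0\le y_t\le w_t$, and $x_t$, such that
\begin{align}
&x_t=\arg\min_{x\in\X}\ \ip{\theta_{t-1}+h_t+M_t^\top y_t}{x}+\lambda_t\Rg_{t-1}(x),\label{eq:x}\\
&\ip{w_t}{[\hat g_t(x_t)]_+}-\ip{y_t}{\hat g_t(x_t)}\le W_t/T\label{eq:gap}
\end{align}
\STATE Play $x_t$ and observe $c_t$. Query $(t,x_t,y_t)$ to obtain $g_t(x_t)$ and $J_t^\top y_t$
\STATE Set $s_t=x_t-x_{t-1}$, $e_t=g_t(x_t)-\hat g_t(x_t)$, $r_t=J_t^\top y_t-M_t^\top y_t$ and $v_t^j=y_t^j/w_t^j$
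\STATE Update, for all $k$ and $j$,
\begin{align*}
U_t&=\frac12\Big(\frac{e_ts_t^\top}{\norm{s_t}^2}+\frac{v_tr_t^\top}{\ip{v_t}{y_t}}\Big),&
M^{(k)}&\leftarrow\mathrm{clip}\big(M^{(k)}+U_t/n\big),\\
\theta_t&=\theta_{t-1}+c_t+J_t^\top y_t,&
w_{t+1}^j&=w_t^j\Big(1+\frac{[g_t^j(x_t)]_+}{100n}\Big)
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

In the algorithm, $\mathrm{clip}$ projects each row onto the ball of radius $2$. A fraction with zero denominator also has zero numerator, and is read as zero. For fixed constraints, $g_t(x_{t-1})$ is known from the previous round. After an initial query at $x_0$, there is then one query per round, made at the point played. For time varying constraints, evaluating $g_t(x_{t-1})$ is a second query.

Line 5 makes no query. Since $\Rg_{t-1}$ has Hessian $10I$, the minimization \eqref{eq:x} is a projection onto $\X$. The left side of \eqref{eq:gap} is the Frank--Wolfe gap at $y_t$ of the differentiable concave function
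\[
y\mapsto\min_{x\in\X}\ \ip{\theta_{t-1}+h_t}{x}+\lambda_t\Rg_{t-1}(x)+\ip{y}{\hat g_t(x)},\qquad 0\le y\le w_t .
\]
The gap vanishes at a maximizer, so a valid pair exists. The curvature constant of this function is at most $(2nW_t)^2/(10\lambda_t)\le nW_t$. Hence $\Oh(nT)$ Frank--Wolfe steps find a valid pair \cite[Theorem 2]{jaggi}.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as}, Algorithm \ref{alg} satisfies
\[
R_T\le11D\sqrt{E_T}+\frac{FD}{T},\qquad
\max_jC_T^j\le101\,nHD\ln(343\,mT^2).
\]
In particular, for fixed smooth constraints, one query per round gives $\max_jC_T^j=\Oh\big((GD+LD^2)\log T\log(mT)\big)$.
\end{theorem}

The next theorem shows that both growing terms of $H$ are necessary. It allows queries about any round, past or future, made before or after playing.

\begin{theorem}\label{thm:lower}
Fix integers $q,\Gamma\ge1$ and $\nu\in[0,1]$. There is $c>0$ such that the following holds whenever $T\ge1/c$, $p\ge T/c$, $\X$ is the unit ball and $F=G=L=1$. Consider any deterministic algorithm that makes at most $q$ queries per round and receives the exact predictions $h_t=c_t$.

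(a) There is an instance with linear costs and one fixed constraint on which either $R_T>\Gamma\sqrt T$ or $C_T\ge c\,T^{(1-\nu)/2}$.

(b) For every $S\in[0,T]$, there is an instance with zero costs and $\Oh(q^2)$ affine constraints of drift at most $S$ on which $\max_jC_T^j\ge c\sqrt S$.
\end{theorem}

For polytopes, randomization allows all the constraints to be enforced in every round.

\begin{theorem}\label{thm:poly}
Let Assumption \ref{as} hold with $g_t(x)=Ax-b$ and $\{x\in\mathbb R^p:Ax\le b\}\subseteq\X$. Suppose that $b^j\ge\varsigma>0$ for all $j$. For $\delta\in(0,1)$, put $\kappa=GD/\varsigma$ and $\iota=\ln(4mT/\delta)$. There is a randomized algorithm that makes $\Oh(\log(T\iota))$ queries per round, always has $C_T=0$, and with probability at least $1-\delta$ satisfies
\[
R_T\le\tfrac32D\sqrt{E_T}+\Oh\big(FD\kappa\,\iota^{3/2}\big).
\]
\end{theorem}

{\bf Discussion}: Under the error model of \cite{myk}, $E_T=\Oh(T^{1-a})$. For smooth constraints of bounded drift, Theorem \ref{thm:main} then gives regret $\Oh(T^{(1-a)/2})$ and violation $\Ot(1)$ for each constraint. Both are below the rates $\sqrt T$ and $T^{1/4}$ that \cite{myk} sought to improve together.

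The reduction in violation comes from learning the constraints, and it persists when $h_t=0$. Consider all deterministic algorithms with $\Oh(1)$ queries per round and $\Oh(\sqrt T)$ regret. By Theorems \ref{thm:main} and \ref{thm:lower}, their best dimension free violation per constraint is $T^{(1-\nu)/2}+\sqrt S$ up to logarithms, whether the predictions are exact or absent. In this sense, predicting the next cost cannot reduce the violation by more than logarithmic factors.

It is common to merge the constraints into the single function $\max_jg_t^j$. This discards smoothness, and Theorem \ref{thm:lower}(a) gives a $\sqrt T$ barrier for general nonsmooth constraints. Theorem \ref{thm:main} keeps the constraints separate and bounds each one. For $C_T$, and for $\sum_t\max_j[g_t^j(x_t)]_+$, it gives only $m$ times that bound. Theorem \ref{thm:poly} has no such loss. With a comparable number of separation queries, the known regret bounds are $\Ot(\kappa\sqrt T)$ \cite{mhammedi22} and $\Ot(\sqrt{pT}+\kappa p)$ \cite{mhammedi25}.

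\section{Main Results}

We prove Theorem \ref{thm:main} from two lemmas. Theorems \ref{thm:lower} and \ref{thm:poly} are proved in Appendices C and D.

In the normalized units, $G\le1$, $S\le1$ and $L^2\le T^{\nu-1}$. Since $\K$ is nonempty, $g_t^j\le1$ on $\X$. Since $(z^2)^\nu(1/T)^{1-\nu}\le z^2+1/T$ for $z\ge0$, we also have
\begin{equation}\label{eq:holder}
\norm{\nabla g_t^j(x)-\nabla g_t^j(x')}^2\le\norm{x-x'}^2+1/T .
\end{equation}
The sequences $w_t^j$, $W_t$ and $\lambda_t$ are positive and nondecreasing. Define
\[
\ell_t=c_t+J_t^\top y_t,\qquad
\rho_t=\norm{s_t}^2+\frac1n\sum_{k\in I_t}\norm{x_t-x_{t-2^k}}^2,\qquad
\chi_t=\frac{\sum_jw_t^j(e_t^j)^2}{\norm{s_t}^2},
\]
with $\chi_t=0$ if $s_t=0$.

The first lemma is an optimistic regret bound. The usual bound gains the squared lengths of single steps \cite{syrgkanis}, whereas this one gains the squared displacements at all dyadic scales.

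\begin{lemma}\label{lem:regret}
For every $u\in\X$,
\[
\sum_{t=1}^T\ip{\ell_t}{x_t-u}+4n\sum_{t=1}^TW_t\rho_t\le72nW_T+11\sqrt{E_T}+\sum_{t=1}^T\frac{\norm{r_t}^2}{16nW_t}.
\]
\end{lemma}

The proof is in Appendix A. The second lemma bounds the errors of the model by the same displacements.

\begin{lemma}\label{lem:model}
Under Assumption \ref{as},
\[
\sum_{t=1}^T\Big(\frac{\chi_t}{4}+\frac{\norm{r_t}^2}{2W_t}\Big)\le20n^2W_T+3n^2\sum_{t=1}^TW_t\rho_t .
\]
\end{lemma}

The proof is in Appendix B. We now combine the two lemmas.

{\it Proof of Theorem \ref{thm:main}.} Fix $u\in\K$. Convexity, $y_t\ge0$ and $g_t(u)\le0$ give
\[
\ip{y_t}{g_t(x_t)}\le\ip{J_t^\top y_t}{x_t-u}.
\]
For $0\le y\le w$, the scalar function $z\mapsto w[z]_+-yz$ is $w$-Lipschitz. Hence \eqref{eq:gap} implies
\[
\ip{w_t}{[g_t(x_t)]_+}-\ip{y_t}{g_t(x_t)}\le\frac{W_t}{T}+\sum_jw_t^j|e_t^j| .
\]
By the Cauchy--Schwarz inequality and $\norm{s_t}^2\le\rho_t$,
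\[
\sum_jw_t^j|e_t^j|\le\sqrt{\chi_tW_t\norm{s_t}^2}\le\frac{\chi_t}{4n}+nW_t\rho_t .
\]
We add these inequalities, sum over $t$, and apply Lemma \ref{lem:regret} and then Lemma \ref{lem:model}:
\begin{align*}
\sum_{t=1}^T\ip{c_t}{x_t-u}+\sum_{t=1}^T\ip{w_t}{[g_t(x_t)]_+}
&\le\sum_{t=1}^T\ip{\ell_t}{x_t-u}+W_T+\sum_{t=1}^T\Big(\frac{\chi_t}{4n}+nW_t\rho_t\Big)\\
&\le73nW_T+11\sqrt{E_T}-3n\sum_{t=1}^TW_t\rho_t+\frac1n\sum_{t=1}^T\Big(\frac{\chi_t}{4}+\frac{\norm{r_t}^2}{2W_t}\Big)\\
&\le93nW_T+11\sqrt{E_T}.
\end{align*}
By the weight update, the second sum on the left equals $100n(W_{T+1}-W_1)$. Since $100nW_1=1/T$ and $W_T\le W_{T+1}$,
\begin{equation}\label{eq:master}
\sum_{t=1}^T\ip{c_t}{x_t-u}+7nW_{T+1}\le11\sqrt{E_T}+1/T .
\end{equation}
The regret bound follows by convexity of the costs.

For the violation, the sum in \eqref{eq:master} is at least $-T$, and $E_T\le4T$. Thus $7nW_{T+1}\le24T$, and $w_{T+1}^j/w_1^j\le343\,mT^2$ for every $j$. For $z\in[0,1]$ we have $\ln(1+z/(100n))\ge z/(101n)$. Therefore
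\[
\frac{C_T^j}{101n}\le\ln\frac{w_{T+1}^j}{w_1^j}\le\ln(343\,mT^2).
\]
Returning to the original units completes the proof. $\blacksquare$

\section{Conclusion}

The feedback used by a primal-dual gradient method is enough to keep the cumulative violation of each of many smooth constraints polylogarithmic, while the regret scales with the prediction error. For deterministic algorithms, the optimal violation is determined up to logarithms by the smoothness and the drift of the constraints. Two questions remain open. One is whether Theorem \ref{thm:main} can be attained with memory and arithmetic nearly linear in $m+p$ per round. The other is the optimal rate of $\sum_t\max_j[g^j(x_t)]_+$ for many nonlinear smooth constraints.

\section*{Appendix A: Proof of Lemma \ref{lem:regret}}

Since $\X$ has diameter at most $1$, \eqref{eq:reg} gives $0\le\Rg_t\le9$ on $\X$. For any points $z$ and $x$,
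\[
\norm{x-z}^2-\norm{x-x_t}^2=\norm{x_t-z}^2+2\ip{x_t-z}{x-x_t}\ge\tfrac12\norm{x_t-z}^2-2\norm{x-x_t}^2 .
\]
The difference $\Rg_t(x)-\Rg_{t-1}(x)$ is a weighted sum of such expressions. The point $z=x_{t-1}$ has weight $1$, and each $z=x_{t-2^k}$ with $k\in I_t$ has weight $1/n$. The total weight is at most $2$, so
\begin{equation}\label{eq:a1}
\Rg_t(x)-\Rg_{t-1}(x)\ge\tfrac12\rho_t-4\norm{x-x_t}^2 .
\end{equation}

Let $\Phi_0=0$, $\Phi_t=\min_{x\in\X}\{\ip{\theta_t}{x}+\lambda_t\Rg_t(x)\}$, and $\hat\ell_t=h_t+M_t^\top y_t$. The objective in \eqref{eq:x} has Hessian $10\lambda_tI$. Its minimum is at least $\Phi_{t-1}+\ip{\hat\ell_t}{x_t}$, because $\lambda_t$ is nondecreasing and $\Rg_{t-1}\ge0$. Thus, for all $x\in\X$,
\[
\ip{\theta_{t-1}+\hat\ell_t}{x}+\lambda_t\Rg_{t-1}(x)\ge\Phi_{t-1}+\ip{\hat\ell_t}{x_t}+5\lambda_t\norm{x-x_t}^2 .
\]
Adding $\ip{\ell_t-\hat\ell_t}{x}$ to both sides and using \eqref{eq:a1}, we obtain
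\begin{equation}\label{eq:a2}
\ip{\theta_t}{x}+\lambda_t\Rg_t(x)\ge\Phi_{t-1}+\ip{\ell_t}{x_t}+\tfrac12\lambda_t\rho_t+\ip{\ell_t-\hat\ell_t}{x-x_t}+\lambda_t\norm{x-x_t}^2 .
\end{equation}

Here $\ell_t-\hat\ell_t=(c_t-h_t)+r_t$. Put $\epsilon_t=\norm{c_t-h_t}$ and $d=\norm{x-x_t}\le1$. The last two terms of \eqref{eq:a2} sum to at least
\[
\Big(\frac{\lambda_t}{2}d^2-\epsilon_td\Big)+\Big(\frac{\lambda_t}{2}d^2-\norm{r_t}d\Big)\ge-\min\Big\{\epsilon_t,\frac{\epsilon_t^2}{2\lambda_t}\Big\}-\frac{\norm{r_t}^2}{2\lambda_t}.
\]
Since $\epsilon_t+2\lambda_t\ge\sqrt{E_t}+\sqrt{E_{t-1}}$, we have
\[
\min\Big\{\epsilon_t,\frac{\epsilon_t^2}{2\lambda_t}\Big\}\le\frac{2\epsilon_t^2}{\epsilon_t+2\lambda_t}\le2\big(\sqrt{E_t}-\sqrt{E_{t-1}}\big).
\]
Minimizing \eqref{eq:a2} over $x$ and summing over $t$ now gives
\[
\sum_{t=1}^T\Big(\ip{\ell_t}{x_t}+\tfrac12\lambda_t\rho_t\Big)\le\Phi_T+2\sqrt{E_T}+\sum_{t=1}^T\frac{\norm{r_t}^2}{2\lambda_t}.
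\]
The lemma follows from $\Phi_T\le\ip{\theta_T}{u}+9\lambda_T$ and $8nW_t\le\lambda_t\le8nW_t+\sqrt{E_T}$. $\blacksquare$

\section*{Appendix B: Proof of Lemma \ref{lem:model}}

Put $g_0=g_1$ and $J_0=\partial g_0(x_0)$. For $0\le t\le T$, define
\[
B_{t,k}=J_{\fl{t}{k}}-J_{\fl{t}{k+1}}\quad(0\le k\le n-2),\qquad B_{t,n-1}=J_0 .
\]
The rows of these matrices have norm at most $2$. Since $\fl{t}{n-1}=0$, we have $\sum_kB_{t,k}=J_t$. With $M^{(k)}$ taken at the end of round $t$, define the potential
\[
\Psi_t=n\sum_{k=0}^{n-1}\norm{M^{(k)}-B_{t,k}}_{w_t}^2 .
\]
We set $w_0=0$ and $W_0=0$, so that $\Psi_0=0$. We pass from $\Psi_{t-1}$ to $\Psi_t$ in three steps.

{\it Step 1: changing the weights.} Every row of $M^{(k)}-B_{t-1,k}$ has norm at most $4$, and $w_t\ge w_{t-1}$. Replacing $w_{t-1}$ by $w_t$ therefore adds at most $16n^2(W_t-W_{t-1})$. Over all rounds this step adds at most $16n^2W_T$.

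{\it Step 2: resetting.} We perform the resets in line 4 and replace $B_{t-1,k}$ by $B_{t,k}$. Let $k(t)=\max I_t$ and $t'=t-2^{k(t)}$. The terms with $k>k(t)$ do not change. The terms with $k<k(t)$ become zero, since $M^{(k)}=B_{t,k}=0$. For $k=k(t)$ we have $M^{(k)}=0$ and $B_{t,k}=J_t-J_{t'}$. The potential thus grows by at most $n\norm{J_t-J_{t'}}_{w_t}^2$.

Let $\Delta_t^j=\sup_x\norm{\nabla g_t^j(x)-\nabla g_{t'}^j(x)}$. By \eqref{eq:holder} and $\norm{x_t-x_{t'}}^2\le n\rho_t$,
\[
\norm{J_t^j-J_{t'}^j}^2\le2(n\rho_t+1/T)+2(\Delta_t^j)^2 .
\]
For each fixed value of $k(t)$, the intervals $[t',t]$ are disjoint. Assumption \ref{as}(iv) therefore gives $\sum_t(\Delta_t^j)^2\le nS\le n$ for every $j$. Since $w_t\le w_T$, over all rounds this step adds at most
\[
2n^2\sum_{t=1}^TW_t\rho_t+(2n+2n^2)W_T .
\]

{\it Step 3: updating the model.} Let $Z=J_t-M_t=\sum_k(B_{t,k}-M^{(k)})$. Adding $U_t/n$ to each $M^{(k)}$ changes the potential by exactly $\psi(U_t)$, where
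\[
\psi(U)=\norm{U}_{w_t}^2-2\ip{Z}{U}_{w_t}.
\]
Clipping cannot increase the potential, because the rows of $B_{t,k}$ lie in the ball of radius $2$. By convexity, $\psi(U_t)\le\frac12\psi(U')+\frac12\psi(U'')$, where $U'=e_ts_t^\top/\norm{s_t}^2$ and $U''=v_tr_t^\top/\ip{v_t}{y_t}$.

To bound $\psi(U')$, write $Zs_t=e_t+\xi$ with $\xi=J_ts_t-g_t(x_t)+g_t(x_{t-1})$. Convexity of $g_t^j$ gives
\[
0\le\xi^j\le\ip{\nabla g_t^j(x_t)-\nabla g_t^j(x_{t-1})}{s_t}.
\]
By \eqref{eq:holder}, $(\xi^j)^2\le(\rho_t+1/T)\norm{s_t}^2$. Using $-e^2-2e\xi\le-e^2/2+2\xi^2$ in each coordinate,
\[
\psi(U')=\sum_jw_t^j\,\frac{-(e_t^j)^2-2e_t^j\xi^j}{\norm{s_t}^2}\le-\frac{\chi_t}{2}+2W_t(\rho_t+1/T).
\]

To bound $\psi(U'')$, put $N=\ip{v_t}{y_t}=\sum_jw_t^j(v_t^j)^2$. Then $N\le W_t$, since $0\le v_t^j\le1$. Because $Z^\top y_t=r_t$, both $\ip{Z}{U''}_{w_t}$ and $\norm{U''}_{w_t}^2$ equal $\norm{r_t}^2/N$. Hence
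\[
\psi(U'')\le-\norm{r_t}^2/W_t .
\]
The two bounds hold trivially when $s_t=0$ and when $y_t=0$, respectively. So this step adds at most
\[
-\frac{\chi_t}{4}-\frac{\norm{r_t}^2}{2W_t}+W_t(\rho_t+1/T).
\]

Summing the three steps over $t$ and using $\Psi_T\ge0$,
\[
\sum_{t=1}^T\Big(\frac{\chi_t}{4}+\frac{\norm{r_t}^2}{2W_t}\Big)\le(18n^2+2n+1)W_T+(2n^2+1)\sum_{t=1}^TW_t\rho_t .
\]
Since $n\ge2$, this proves the lemma. $\blacksquare$

\section*{Appendix C: Proof of Theorem \ref{thm:lower}}

In both parts we build the instance during the run, consistently with all earlier answers. A deterministic algorithm then repeats the same run on the completed instance. Auxiliary notation is local to each part.

{\it Part (a).} Let $B=16\Gamma^2$ and $N=\lfloor T/B\rfloor$. We may assume $T\ge B$, so that $N\ge T/(2B)$. Split the first $NB$ rounds into $N$ blocks of length $B$, and give the remaining rounds zero cost. In each block the algorithm queries or plays at most $k=(q+1)B$ points. Put
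\[
r=\frac1{\sqrt{2N}},\qquad\alpha=\frac1{\sqrt k},\qquad\delta=\frac{\alpha r}{8k},\qquad\mu=\frac\delta8 .
\]
For jointly orthonormal vectors $a_b$ and $v_{b,i}$, with $1\le b\le N$ and $1\le i\le k$, define
\[
\phi(x)=\max\Big\{0,\ \max_{b,i}\big(\ip{\alpha a_b-v_{b,i}}{x}-i\delta\big)\Big\},\qquad
\phi_\mu(x)=\min_{z\in\mathbb R^p}\Big\{\phi(z)+\frac{\norm{z-x}^2}{2\mu}\Big\}.
\]
Each affine piece of $\phi$ is $2$-Lipschitz. So the Moreau envelope $\phi_\mu$ is convex and satisfies $\phi-2\mu\le\phi_\mu\le\phi$. Its gradient has norm at most $2$ and is $1/\mu$-Lipschitz. Its value and gradient at $x$ depend only on the values of $\phi$ within distance $2\mu$ of $x$. The constraint is $g=\mu^\nu\phi_\mu/4$. It satisfies Assumption \ref{as}(iii) with $G=L=1$, because $\min\{4,z/\mu\}\le4(z/\mu)^\nu$ for $z>0$.

At the start of block $b$, choose $a_b$, and use the linear cost $c_t=h_t=-a_b$ throughout the block. Choose $v_{b,i}$ just after the algorithm names the $i$th point of the block, and choose any unused $v_{b,i}$ at the end of the block. Each new vector is taken orthogonal to all vectors and all points named so far. Dimension $p\ge N(2k+1)$ suffices. Answer each query using only the pieces already defined.

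These answers are consistent with the final $g$. At the $i$th point of block $b$, every later piece of that block is at least $\delta$ below the piece $(b,i)$. Every piece of a later block is at least $\delta$ below zero. Within distance $2\mu$, the difference of two pieces changes by at most $8\mu=\delta$. So the undefined pieces do not affect $\phi$ there.

The point $u=r\sum_b(a_b+\alpha\sum_iv_{b,i})$ has norm $1$ and satisfies $\phi(u)=0$, so it is feasible. Its total cost is $-NBr$, and $NBr\ge\sqrt{BT}/2=2\Gamma\sqrt T$. Let $b(t)$ be the block of round $t$. If $R_T\le\Gamma\sqrt T$, then
\[
\sum_{t\le NB}\ip{a_{b(t)}}{x_t}\ge NBr/2 .
\]
Each of these $x_t$ is orthogonal to some $v_{b(t),i}$. Therefore
\[
\phi_\mu(x_t)\ge\alpha\ip{a_{b(t)}}{x_t}-k\delta-2\mu\ge\alpha\big(\ip{a_{b(t)}}{x_t}-r/4\big).
\]
Summing gives $C_T\ge\mu^\nu\alpha NBr/16$. For fixed $q$ and $\Gamma$, we have $\mu=\Theta(T^{-1/2})$ and $\alpha NBr=\Theta(\sqrt T)$. This proves (a).

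{\it Part (b).} Let $k=4q+1$ and $d=4k(k+1)$. We first construct an orthogonal $d\times d$ matrix $P$ while answering $k$ adaptive {\it probes} $z\mapsto(Pz,P^\top z)$. The matrix is defined by $Pv_{a,i}=v_{a,i+1}$, for an orthonormal basis indexed by $0\le a\le k$ and $i\in\mathbb Z/4k\mathbb Z$.

Initially only $v_{0,0}$ and $v_{0,2k}$ are chosen, and we put $b=v_{0,0}-v_{0,2k}$. At the $a$th probe $z$, choose $v_{a,0}$ so that $z$ lies in the span of the chosen vectors. Then choose every missing cyclic neighbor of those vectors. This determines $Pz$ and $P^\top z$. After $k$ probes, or at the end of the run, complete the basis arbitrarily.

Before the $a$th probe, the chosen vectors $v_{0,i}$ have $i$ within distance $a-1$ of $\{0,2k\}$. Thus the first $k$ probes are orthogonal to $v_{0,k}$ and $v_{0,-k}$. Set
\[
u=\sum_{i=0}^{2k-1}v_{0,i},\qquad\zeta=\sum_{i=-k+1}^{k}v_{0,i}.
\]
Then $\norm{u}^2=\norm{\zeta}^2=2k$, $(I-P)u=b$, $\ip{\zeta}{b}=1$ and $(I-P)^\top\zeta=v_{0,k}-v_{0,-k}$. Taking the inner product with $\zeta$ shows that each of the first $k$ probes satisfies
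\begin{equation}\label{eq:probe}
\norm{(I-P)z-rb}\ge r/\sqrt{2k}\qquad\text{for every }r>0 .
\end{equation}

Now take $T$ disjoint groups $x^{(1)},\dots,x^{(T)}$ of $d$ coordinates each, and run a separate copy $P_t$ of this construction in each group. With $r=1/\sqrt{2kT}$ and $\sigma=\frac14\sqrt{S/T}$, let $g_t$ consist of the $m=2d$ entries of
\[
\pm\sigma\big((I-P_t)x^{(t)}-rb\big).
\]
The gradients have norm at most $2\sigma\le1$, and the drift is at most $16\sigma^2T=S$. If $u_t$ denotes the vector $u$ of copy $t$, the point with groups $ru_t$ has norm $1$ and is feasible.

A query about $g_t$ can be answered with two probes of $P_t$. We count the played group $x_t^{(t)}$ as one more probe. At least $T/2$ of the indices $t$ receive at most $2q$ queries in the whole run, and for each of them \eqref{eq:probe} applies to $x_t^{(t)}$. The total violation in round $t$ is $\sigma$ times the $\ell_1$ norm of the residual, which is at least its Euclidean norm. Hence
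\[
C_T\ge\frac T2\cdot\frac{\sigma r}{\sqrt{2k}}=\frac{\sqrt S}{16k}.
\]
Dividing by $m$ proves (b). $\blacksquare$

\section*{Appendix D: Proof of Theorem \ref{thm:poly}}

Rescale so that $D=F=G=1$. Then $\varsigma=1/\kappa$, and $\K$ lies between the balls of radii $1/\kappa$ and $1$ around the origin. One query at the origin gives $b$. By linearity, any product $Az$ then costs one query. Replacing $b^j$ by $\min\{b^j,1\}$ does not change $\K$, so we assume $1/\kappa\le b^j\le1$. Append a zero row, so that $g^0\equiv0$. Let $\phi=\max_{0\le j\le m}g^j$, and let $\mathcal Y$ be the probability simplex on $\{0,\dots,m\}$.

{\it The outer algorithm.} In this appendix, set $\lambda_t=2\kappa\iota^{3/2}+\sqrt{E_{t-1}}$ and $\theta_0=0$. For $y\in\mathcal Y$, define
\[
z_t(y)=-\frac{\theta_{t-1}+h_t+\kappa A^\top y}{\lambda_t},\qquad
\mathrm{gap}_t(y)=\phi(z_t(y))-\ip{y}{g(z_t(y))}.
\]
The inner loop below selects $y_t\in\mathcal Y$. With $z_t=z_t(y_t)$, the algorithm plays $x_t$ and updates as follows:
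\[
x_t=\frac{z_t}{1+\kappa\phi(z_t)},\qquad\ell_t=c_t+\kappa A^\top y_t,\qquad\theta_t=\theta_{t-1}+\ell_t .
\]
For $j\ge1$ we have $(1+\kappa\phi(z_t))\,g^j(x_t)=g^j(z_t)-\kappa\phi(z_t)b^j\le0$. So $x_t\in\K$, whatever $y_t$ is.

It follows that $\norm{z_t-x_t}=\kappa\phi(z_t)\norm{x_t}\le\kappa\phi(z_t)$. For $u\in\K$ we also have $\ip{y_t}{g(z_t)}\le\ip{A^\top y_t}{z_t-u}$. Together these give
\[
\ip{c_t}{x_t-u}\le\ip{\ell_t}{z_t-u}+\kappa\,\mathrm{gap}_t(y_t).
\]
Let $\Phi_0=0$ and $\Phi_t=\min_{z\in\mathbb R^p}\{\ip{\theta_t}{z}+\frac{\lambda_t}2\norm{z}^2\}$. Since $\theta_t+\lambda_tz_t=c_t-h_t$, completing the square yields
\[
\Phi_{t-1}+\ip{\ell_t}{z_t}\le\ip{\theta_t}{z_t}+\frac{\lambda_t}2\norm{z_t}^2=\Phi_t+\frac{\norm{c_t-h_t}^2}{2\lambda_t}.
\]
Because $\lambda_t\ge2+\sqrt{E_{t-1}}\ge\sqrt{E_t}$, the last terms sum to at most $\sqrt{E_T}$. Also $\Phi_T\le\ip{\theta_T}{u}+\lambda_T/2$. Therefore
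\begin{equation}\label{eq:d1}
R_T\le\tfrac32\sqrt{E_T}+\kappa\iota^{3/2}+\kappa\sum_{t=1}^T\mathrm{gap}_t(y_t).
\end{equation}

{\it The sketch.} At the start of round $t$, draw a standard Gaussian vector $\omega_t\in\mathbb R^p$, query $A\omega_t$, and set $\tilde A_t=t^{-1/2}[A\omega_1,\dots,A\omega_t]$. We use the matrix deviation inequality \cite{liaw}. It states that if $\Pi$ is a $t\times p$ standard Gaussian matrix, $\mathcal S$ is a symmetric subset of the unit ball and $s\ge1$, then with probability at least $1-2e^{-s^2}$,
\[
\sup_{x\in\mathcal S}\big|\norm{\Pi x}-\sqrt t\,\norm{x}\big|\le C\Big(\mathbb E\sup_{x\in\mathcal S}\ip{\omega_1}{x}+s\Big),
\]
where $C$ is an absolute constant. For $\mathcal S=\mathrm{conv}\{\pm A^j\}$, the expectation is at most $\sqrt{2\ln(2m)}$. Take $s=\sqrt\iota$ and a union bound over $t$. With probability at least $1-\delta$,
\begin{equation}\label{eq:d2}
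\big|\norm{\tilde A_t^\top d}-\norm{A^\top d}\big|\le\beta_t\norm{d}_1\quad\text{for all }d\text{ and all }t\le T,\qquad\text{where }\beta_t^2=C_0\iota/t
\end{equation}
and $C_0\ge1$ is an absolute constant. This event does not involve the costs, and we assume it from now on.

{\it The inner loop.} Fix $t$. Put $\eta=\kappa/\lambda_t\le\frac12\iota^{-3/2}$ and $\mu=2\eta\beta_t^2$. On $\mathcal Y$, define
\[
V(y)=\frac\eta2\norm{A^\top y}^2-\ip{y}{g(\bar z)}+\mu\sum_jy^j\ln y^j,\qquad
\tilde V(y)=\frac\eta2\norm{\tilde A_t^\top y}^2+\mu\sum_jy^j\ln y^j,
\]
where $\bar z=-(\theta_{t-1}+h_t)/\lambda_t$. The function $\tilde V$ is known to the learner. The gradient $\nabla V(y)=-g(z_t(y))+\mu(1+\ln y)$ costs two queries.

Let $\mathcal D$ and $\tilde{\mathcal D}$ be the Bregman divergences of $V$ and $\tilde V$. For $d=y'-y$, Pinsker's inequality gives $\eta\beta_t^2\norm{d}_1^2\le\mu\,\mathrm{KL}(y'\Vert y)$. By \eqref{eq:d2}, $\frac\eta2\norm{A^\top d}^2\le\eta\norm{\tilde A_t^\top d}^2+\eta\beta_t^2\norm{d}_1^2$, and the same holds with the two matrices exchanged. Hence
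\[
\tfrac12\tilde{\mathcal D}\le\mathcal D\le2\tilde{\mathcal D}.
\]
Starting from the uniform vector $y_{(0)}$, iterate
\[
y_{(i+1)}=\arg\min_{y\in\mathcal Y}\ \ip{\nabla V(y_{(i)})}{y}+2\tilde{\mathcal D}(y,y_{(i)}).
\]
The entropy term keeps the iterates, and the minimizer $y_*$ of $V$, in the relative interior of $\mathcal Y$. The comparison of the divergences and the three point identity give
\begin{align*}
V(y_{(i+1)})&\le V(y_{(i)})+\ip{\nabla V(y_{(i)})}{y_*-y_{(i)}}+2\tilde{\mathcal D}(y_*,y_{(i)})-2\tilde{\mathcal D}(y_*,y_{(i+1)})\\
&\le V(y_*)+\tfrac32\tilde{\mathcal D}(y_*,y_{(i)})-2\tilde{\mathcal D}(y_*,y_{(i+1)}).
\end{align*}
So $\tilde{\mathcal D}(y_*,y_{(i)})$ contracts by a factor $3/4$ in each iteration. Its initial value is at most $2\mathcal D(y_*,y_{(0)})\le4\eta+2\mu\iota$. By Pinsker's inequality again,
\begin{equation}\label{eq:d3}
\norm{y_{(i)}-y_*}_1^2\le4(T+\iota)(3/4)^i .
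\end{equation}

Optimality gives $y_*^j\propto\exp(g^j(z_t(y_*))/\mu)$, so $\mathrm{gap}_t(y_*)\le\mu\ln(m+1)\le\mu\iota$. Moreover, $\norm{z_t(y)}\le T(1+\kappa)/(2\kappa)\le T$ and $\norm{z_t(y)-z_t(y')}\le\norm{y-y'}_1$. Thus $|g^j(z_t(y))|\le T+1$, and $\mathrm{gap}_t$ is $(T+3)$-Lipschitz in $\norm{\cdot}_1$. By \eqref{eq:d3}, a fixed number $\Oh(\log(T\iota))$ of iterations produces $y_t$ with
\[
\mathrm{gap}_t(y_t)\le\mu\iota+\frac1T\le\frac{C_0\sqrt\iota}{t}+\frac1T .
\]
Finally, $\sum_{t\le T}1/t\le\iota$, so \eqref{eq:d1} gives $R_T\le\frac32\sqrt{E_T}+(C_0+2)\kappa\iota^{3/2}$. Returning to the original units proves the theorem. $\blacksquare$

\end{document}
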